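# Forgetting Can Be Harder Than Updating: Lower Bounds for Data Deletion in Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact data deletion requires a learner's model and metadata to be distributed as they would be after retraining. We show that this can take polynomial time per request even when the same predictions can be kept up to date in polylogarithmic time. We construct two non-explicit learners in the cell-probe model, and prove unconditional lower bounds for implementations whose predictions are always correct.

For the first learner, training on $n$ records and serving $m$ random deletions takes total time $\tilde O(n)$ if the metadata is unconstrained. With exact deletion it takes $\tilde\Theta(n\sqrt m)$, unless inference takes nearly linear time. The second learner supports any fixed sequence of insertions and deletions in polylogarithmic expected time per request. Yet keeping its memory within total variation distance $0.99$ of retraining, after every fixed deletion sequence, requires time $\tilde\Omega(n^{1/4})$ per deletion or $\tilde\Omega(\sqrt n)$ per prediction.

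Assuming the Orthogonal Vectors hypothesis, we obtain a similar gap on the word RAM for reporting a centroid and its enclosing radius. For that task, quantization is essentially optimal among exact methods with polynomially sublinear inference time.

## 1 Introduction

Imagine that a participant withdraws from a study, and the operator of a model receives two requests.

> **From the product team:** make the predictions agree with a model trained without this participant.
>
> **From the auditor:** make everything stored on the server look as if the participant had never enrolled.

The first request is an ordinary dynamic algorithms problem, which we call *updating*. The second is *data deletion* as defined by Ginart, Guan, Valiant and Zou [7], whose definition covers both the model and its metadata. Retraining satisfies both requests. *Can the auditor's request be inherently more expensive than the product team's?*

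Ginart et al. ask which learners admit fast deletion, and leave open the trade-off between deletion time and inference time. Their only lower bound is that training must read the data. Going further is difficult for two reasons. A lazy learner can postpone work until inference, so a change in the predictions need not be a change in memory. Moreover, the definition asks only for equality in distribution, so a deletion operation may couple the old and new states however it likes.

We prove lower bounds that allow both freedoms. Our contributions are as follows.

**(1) A tight separation for random requests.** For a non-explicit learner in the cell-probe model, updating through $m$ random deletions costs $\tilde O(n)$ in total. Exact deletion costs $\tilde\Theta(n\sqrt m)$, even if inference may use a small constant times $n/\log^2 n$ probes (Theorem 4.1).

**(2) A separation for approximate deletion.** For a second such learner, every fixed request sequence is easy for updating. Nevertheless, any constant overlap with the distribution of the retrained memory forces polynomial deletion time or polynomial inference time (Theorem 4.2).

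**(3) A natural example.** Under the Orthogonal Vectors hypothesis, the quantization method of [7] has the optimal exact deletion time for a centroid with its radius. This holds up to $n^{o(1)}$ factors, among methods with polynomially sublinear inference time (Theorem 4.3).

## 2 Related Works

**Machine Unlearning.** Exact methods use quantization [7], sharding [4] and couplings [18, 19]. The distinction between protecting the whole state and protecting only the published model appears in [16, 18]. Earlier lower bounds concern the accuracy of stable learners [19], gradient methods [20] and storage [6, 17]. Muresanu et al. [14] ask whether there is a fundamental trade-off between inference cost and unlearning cost. Our results give learners for which there is.

**History Independence.** Exact deletion is the deletion-only case of *weak* history independence [12, 15]. Buchbinder and Petrank [5] prove exponential gaps for the *strong* notion in a comparison model, on problems where the weak notion costs nothing. Recent work on allocation [1, 10] also treats the strong notion. To our knowledge, no polylogarithmic-versus-polynomial cell-probe separation was previously known between unrestricted and weakly history-independent data structures. Theorem 4.2 gives one for a fully dynamic problem in which every query has a unique answer.

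**Techniques.** Viewing deletion as transport between distributions comes from [19, 21]. The gap between large-scale and small-scale Lipschitz behavior is familiar from Lipschitz extension [8]. We also use counting arguments for non-explicit problems [13], incompressibility [11], rebuilding at geometric scales [2], and Bessel's inequality as in statistical query lower bounds [3]. For explicit problems with short operations, general dynamic cell-probe lower bounds remain polylogarithmic; see [9].

## 3 Problem Formulation

A dataset is a set of records with distinct identifiers in $[n]$. Memory consists of $2^w$ cells of $w=\lceil C_0\log n\rceil$ bits, for any fixed $C_0\ge3$, and includes the current dataset. In the cell-probe model [23], time is the number of cells read or written. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log n$.

An *implementation* of a learner has three procedures:

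- a randomized training procedure $A$, which maps a dataset to a memory state;
- a randomized deletion operation;
- a deterministic, read-only inference procedure, whose worst-case time is the *inference time*.

Answers must be correct for the current dataset with probability one. Requests are independent of the implementation's random choices.

**Definition 3.1 (Updating and Deletion).** Train on $D$ and apply a fixed sequence of deletions that leaves $D'$. Each property below is required for every $D$ and every such sequence.

- *Updating:* the answers have the same distribution as under $A(D')$.
- *Exact deletion:* the memory has the same distribution as $A(D')$.
- *$\delta$-overlap:* the memory is within total variation distance $1-\delta$ of $A(D')$.

Overlap is a weak requirement. When imposed on the whole memory after the whole sequence, the $\delta$-deletion of [7] implies $\delta$-overlap. Likewise, $(\varepsilon,\delta')$-indistinguishability implies $e^{-\varepsilon}(1-\delta')$-overlap.

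**Definition 3.2 (Runtime).** The *total time* $W(n,m)$ is the maximum, over datasets $D$, of the expected time to train on $D$ and delete $\min(m,|D|)$ records in uniformly random order. An implementation has *deletion time* $T$ if every fixed sequence of $s$ deletions after training takes expected time at most $sT$.

Thus $W/m$ is the amortized runtime of [7], taken over datasets of size at most $n$. An implementation is *$\alpha$-deletion efficient* if $W(n,\lfloor n^\alpha\rfloor)=O(n)$.

### 3.1 General Principles for Lower Bounds

**Incompressibility.** If predictions come from random tables, memory can hold substantial information about only polynomially many of them. Acquiring another table requires many writes, however it is encoded. This handles lazy inference.

**Steering.** Under exact deletion, the expected cost of a request depends only on the request and the current dataset. A stream that is very unlikely as a whole is therefore cheap, provided each step looks typical on its own.

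**Spreading.** Approximate deletion allows some information about past requests to remain. If the learner uses many pairwise independent statistics, this information says little about a typical one.

## 4 Separating Deletion from Updating

Let $b$ be the power of two in $[3w,6w)$. A *pattern* is a vector $u\in\{\pm1\}^b$. Our first two learners are *table learners*. Their records carry one bit each, and they are specified by a function
$$F:\{0,1\}^L\times[G]\times\{\pm1\}^b\to\{0,1\}^k .$$
A dataset may determine a *key* $K\in\{0,1\}^L$, and may assign a pattern $u$ to each *group* $g\in[G]$. On test input $(g,i)$, the learner predicts bit $i$ of $F(K,g,u)$. It predicts $0$ if the key or the pattern is undefined. All three procedures may depend on $F$.

### 4.1 Random Deletion Requests

Take $G=1$, $k=n$ and $L=\lfloor n/(4\lceil\log n\rceil)\rfloor$. Give each key position $2\lceil\log n\rceil$ identifiers. The key is defined if every position has at least one record and the records of each position agree.

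From the other identifiers, form $2b$ classes $C_j^{\pm}$ of size $r=\lfloor n/(4b)\rfloor$. Let $Z_j$ be the number of records in $C_j^+$ minus the number in $C_j^-$. The pattern has $u_j=+1$ exactly when $Z_j\ge0$.

**Theorem 4.1.** *There is a constant $c>0$ such that, for all large $n$, some $F$ has the following properties in the cell-probe model for all $\log^3n\le m\le n/2$.*

*(a) Updating is possible with inference time $O(1)$ and $W(n,m)=\tilde O(n)$.*

*(b) Exact deletion is possible with inference time $O(1)$ and $W(n,m)=\tilde O(n\sqrt m)$.*

*(c) Every implementation with exact deletion and inference time at most $cn/\log^2n$ has $W(n,m)=\Omega(n\sqrt m/\log^2n)$.*

All proofs are in Appendix A. The idea is that random deletions may change the pattern about $\sqrt m$ times while visiting only polylogarithmically many distinct patterns. Caching old tables makes updating cheap, but the cache records history. Steering shows that an exact implementation must handle about $\sqrt m$ *unrelated* patterns within the same time budget.

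Some restriction on inference is necessary, since a learner that reads all the records for each prediction can delete in constant time.

### 4.2 Arbitrary Requests and Approximate Deletion

Put $q=2b$, $B=w^3$, $\Lambda=2w^4$ and $L=k=2q^{\kappa-1}$. Here $\kappa$ is the largest integer for which the identifiers below fit in $[n]$, so $k=\tilde\Theta(\sqrt n)$.

**Key.** Fix a binary code with $2^k$ words, length $8k^2$ and distance greater than $2k^2$. One exists by the Gilbert–Varshamov bound. Reserve $8k^2$ identifiers for a codeword.

**Blocks.** There is a block of $\Lambda k$ identifiers for each $(i,v)\in[B]\times\mathbb F_q^\kappa$. If it contains $c_{i,v}$ records, set $y_{i,v}=\cos(\pi c_{i,v}/k)$. The vector of counts is *clean* if every count is a multiple of $k$. The key is defined when the counts are clean and the reserved records form a complete codeword.

**Groups.** Choose one nonzero vector $h$ from each one-dimensional subspace of $\mathbb F_q^\kappa$. The groups are the pairs $g=(i,h)$, so $Bk/2\le G\le Bk$. Identify $\mathbb F_q$ with $[b]\times\{\pm1\}$. Set $\chi_{h,j}(v)=\sigma$ if $\langle h,v\rangle=(j,\sigma)$, and $\chi_{h,j}(v)=0$ otherwise. The counters of group $g$ are
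$$S_{g,j}=\sum_v\chi_{h,j}(v)\,y_{i,v},\qquad j\in[b].$$
The group has pattern $u$ if $u_jS_{g,j}\ge\theta:=\sqrt k/w^2$ for every $j$.

**Theorem 4.2.** *Fix $\delta\in(0,1]$. For all large $n$, some $F$ has the following properties in the cell-probe model.*

*(a) There is an updating implementation with inference time $O(\log n)$ that also supports insertions. Every operation in every fixed sequence takes polylogarithmic expected time.*

*(b) Every implementation with $\delta$-overlap and inference time at most $k/w-2=\tilde\Theta(\sqrt n)$ has deletion time $\Omega(\delta^2\sqrt k/w^2)=\tilde\Omega(n^{1/4})$.*

Both parts use the orthogonality of the counters. In (a), it prevents a short request sequence from moving many counters far. In (b), it prevents the memory from revealing the last move of a typical group. The implementation then behaves almost exactly on that group, and an isoperimetric inequality forces many writes.

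### 4.3 The Optimality of Quantization

Now let records be points of $[-1,1]^d$, with $d=\lceil\log^2n\rceil$ and $O(\log n)$-bit coordinates. The *centroid–radius task* is to report a center $c$ and a squared radius $\rho$ satisfying
$$\|c-\operatorname{mean}(D)\|_\infty\le\epsilon,\qquad \rho=\max_{x\in D}\|x-c\|_2^2 .$$
The learner may choose any admissible center. Inference means reading out $(c,\rho)$.

The Orthogonal Vectors (OV) problem asks whether two sets of $N$ vectors in $\{0,1\}^{\lceil\log^2N\rceil}$ contain an orthogonal pair, one vector from each set. The OV hypothesis says that no randomized algorithm solves it in time $N^{2-\Omega(1)}$. It follows from the randomized Strong Exponential Time Hypothesis [22].

**Theorem 4.3.** *Fix $\alpha\in(0,1)$ and $\beta\in(0,1/2]$. Let $m=\lfloor n^\alpha\rfloor$ and $\epsilon=n^{-\beta}$. The following hold on the word RAM.*

*(a) Rounding the mean to a randomly shifted $\epsilon$-lattice gives a learner that supports updating with $W=\tilde O(n)$.*

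*(b) The same learner supports exact deletion with $W=\tilde O(n+n^{\alpha+\beta})$.*

*(c) Suppose $\alpha+\beta>1$ and $\gamma>0$. If any learner for the task supports exact deletion with $W=O(n^{\alpha+\beta-\gamma})$ and inference time $O(n^{1-\gamma})$, then the OV hypothesis is false.*

Part (b) is the quantize-and-retrain method of [7]. By (c), its threshold $\alpha=1-\beta$ for near-linear total time cannot be improved under these assumptions. At the statistical precision $\epsilon=n^{-1/2}$, the threshold is $\alpha=1/2$.

## 5 Discussion

**What Is Being Audited.** In all three results, the cheap implementations publish exactly what retraining would publish. The extra cost comes entirely from the requirement on the metadata.

**Explicit Learners.** The tables in Theorems 4.1 and 4.2 come from a counting argument, and the upper bounds there count only memory accesses. Theorem 4.3 is explicit but conditional. We prove no lower bound for the $k$-means objective or for neural networks.

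**Other Relaxations.** Our bound for approximate deletion uses structured requests. We leave open its analogue for uniformly random requests, and the case of computationally bounded auditors.

## 6 Conclusion

No general transformation turns efficient updating into exact deletion with only polylogarithmic overhead in both deletion and inference time. The same is true if the memory need only have constant overlap with retraining.

## References

1. M. Bender, W. Kuszmaul, E. Shi, R. Silver. History-independent load balancing. arXiv:2602.11953, 2026.
2. J. Bentley, J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
3. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
4. L. Bourtoule et al. Machine unlearning. *IEEE S&P*, 2021.
5. N. Buchbinder, E. Petrank. Lower and upper bounds on obtaining history independence. *Information and Computation*, 2006.
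6. B. Ghazi et al. Ticketed learning–unlearning schemes. *COLT*, 2023.
7. A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: data deletion in machine learning. *NeurIPS*, 2019.
8. W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.
9. Y. K. Ko. An $\Omega((\log n/\log\log n)^2)$ cell-probe lower bound for dynamic Boolean data structures. arXiv:2603.25914, 2026.
10. W. Kuszmaul. Strongly history-independent storage allocation: new upper and lower bounds. *FOCS*, 2023.
11. M. Li, P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer.
12. D. Micciancio. Oblivious data structures: applications to cryptography. *STOC*, 1997.
13. P. B. Miltersen. The bit probe complexity measure revisited. *STACS*, 1993.
14. A. Muresanu, A. Thudi, M. Zhang, N. Papernot. Fast exact unlearning for in-context learning data for LLMs. arXiv:2402.00751.
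15. M. Naor, V. Teague. Anti-persistence: history independent data structures. *STOC*, 2001.
16. S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: gradient-based methods for machine unlearning. *ALT*, 2021.
17. L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
18. E. Ullah, R. Arora. From adaptive query release to machine unlearning. *ICML*, 2023.
19. E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. *COLT*, 2021.
20. M. Van Waerebeke, M. Lorenzi, G. Neglia, K. Scaman. When to forget? Complexity trade-offs in machine unlearning. arXiv:2502.17323, 2025.
21. N. Varma, Y. Yoshida. Average sensitivity of graph algorithms. *SODA*, 2021.
22. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.
23. A. Yao. Should tables be sorted? *J. ACM*, 1981.

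## A Mathematical Details

Throughout, $n$ is sufficiently large. We write $\operatorname{dist}(M,M')$ for the number of cells in which two memory states differ.

### A.1 Measuring What the Memory Knows

Let $C(x\mid z)$ denote conditional Kolmogorov complexity. We use symmetry of information [11]: uniformly in $z$,
$$C(x\mid z)-C(x\mid y,z)=C(y\mid z)-C(y\mid x,z)\pm O(\log(|x|+|y|+2)).$$

**Lemma A.1.** *Suppose $k\ge w^2$ and $Gk\le2^w$. There is an $F$ with the following property. For every inference procedure $Q$ making at most $L/w-2$ probes, there are a key $K$ and functions $\varphi_{g,u}$ from memory states to $[0,1]$ such that:*

1. *$\varphi_{g,u}(M)=1$ whenever the answers of $Q$ on $M$ for group $g$ equal $F(K,g,u)$.*
2. *For each $M$, at most $2^{2w}$ pairs $(g,u)$ have $\varphi_{g,u}(M)>0$.*
3. *Writing $\varphi_g=(\varphi_{g,u})_u$, for all $M,M'$,*
$$\sum_g\|\varphi_g(M)-\varphi_g(M')\|_\infty\le O(w/k)\,(\operatorname{dist}(M,M')+G).$$

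*Proof.* A procedure with $t=\lfloor L/w\rfloor-2$ probes is a list of $Gk$ decision trees. It is described by at most $2^w(w+1)2^{wt}\le2^L$ bits, so there are at most $2^{2^L}$ procedures. We supply the parameters along with $Q$ whenever we condition on it.

For each $Q$, fewer than half the strings $f$ of a given length have $C(f\mid Q)<|f|-1$. For uniformly random $F$, the probability that all $2^L$ rows $F(K,\cdot,\cdot)$ do so is less than $2^{-2^L}$. By a union bound, some $F$ has, for every $Q$, a row $f=F(K,\cdot,\cdot)$ with $C(f\mid Q)\ge|f|-1$.

Order the pairs $p=(g,u)$, each of which has an $O(w)$-bit index. Write $f_p=F(K,g,u)$, and define
$$\lambda_p(M)=C(f_p\mid Q,M,f_{<p}).$$
Let $\varphi_p(M)$ be $2-4\lambda_p(M)/k$, clipped to $[0,1]$.

*Property 1.* Running $Q$ shows that $\lambda_p(M)=O(w)\le k/4$.

*Property 2.* Suppose $N$ pairs have $\lambda_p(M)<k/2$. Describe $f$ by giving $M$, these pairs, their short programs with lengths, and all other tables verbatim. The tables can then be decoded in order. Hence
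$$|f|-1\le |f|+w2^w+O(w)-N(k/2-O(w)),$$
which gives $N\le2^{2w}$.

*Property 3.* Let $\partial$ list the addresses and bitwise differences of the changed cells. Then $|\partial|\le2w\operatorname{dist}(M,M')$, and $M'$ is computable from $M$ and $\partial$. By symmetry of information,
$$\lambda_p(M)-\lambda_p(M')\le C(\partial\mid Q,M,f_{<p})-C(\partial\mid Q,M,f_{\le p})+O(w).$$
For $p<p'$ we also have
$$C(\partial\mid Q,M,f_{<p'})\le C(\partial\mid Q,M,f_{\le p})+O(w).$$
The sum over any set of at most $G$ pairs therefore telescopes to at most $|\partial|+O(Gw)$. The same holds with $M$ and $M'$ exchanged. Choose a maximizing pattern in each group, and split the groups according to the sign of the difference. ∎

Theorems 4.1 and 4.2 use this $F$, with their respective parameters.

### A.2 Steering a Random Deletion Stream

Fix a dataset $D_0$ and subsets $Y_0,\dots,Y_{J-1}\subseteq D_0$. Put $U=m/n$ and $\Delta=U/J$. For each record $x$, let $a_x$ be the $U$-periodic function that linearly interpolates the values
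$$a_x(i\Delta)=\Delta\cdot\mathbf 1[x\in Y_i].$$
It is nonnegative and 1-Lipschitz.

Draw $\sigma$ uniformly from $[0,U)$. Given $\sigma$, assign independent lifetimes so that $x$ is present at time $s$ with probability $e^{-s-a_x(s+\sigma)}$. The deletion rate of $x$ is then $1+a_x'(s+\sigma)\in[0,2]$. The *steered stream* trains on the records present at time $0$ and deletes them as they expire, until time $U$.

*Checkpoint $i$* is the time $s\in[0,U)$ with $s+\sigma\equiv i\Delta\pmod U$. At that time records are present independently, with probability $e^{-s-\Delta}$ inside $Y_i$ and $e^{-s}$ outside it.

**Lemma A.2.** *Under exact deletion, the deletions in the steered stream take expected time at most $4W(n,m)$.*

*Proof.* Let $\operatorname{cost}(X,x)$ be the expected time to delete $x$ from $A(X)$. By exactness, this is also the expected time of that request after any fixed history leading to $X$. For a vector $p$ of probabilities, put
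$$\Gamma(p)=\mathbf E\sum_{x\in X}\operatorname{cost}(X,x),$$
where $X$ contains each $x$ independently with probability $p_x$.

First freeze the offsets at some vector $a\ge0$. All rates then equal $1$, and the expected cost is $\int_0^U\Gamma(e^{-s-a})\,ds$. Given the initial dataset, the deletion order is uniform and independent of the number $N$ of deletions by time $U$. Also $\mathbf EN\le nU=m$. By exactness, each successive run of $m$ requests in this order has expected cost at most $W$. Thus
$$\int_0^U\Gamma(e^{-s-a})\,ds\le W\,\mathbf E\lceil N/m\rceil\le2W .$$

In the steered stream, all rates are at most $2$. For each $s$, the vector $a(s+\sigma)$ has the same law as $a(\sigma)$. The expected cost is therefore at most
$$2\int_0^U\mathbf E_\sigma\Gamma(e^{-s-a(s+\sigma)})\,ds=2\,\mathbf E_\sigma\int_0^U\Gamma(e^{-s-a(\sigma)})\,ds\le4W.\qquad∎$$

### A.3 Proof of Theorem 4.1

**Lemma A.3.** *From any dataset, up to $m$ random deletions change the pattern $\tilde O(\sqrt m)$ times and visit $\tilde O(1)$ distinct patterns, in expectation.*

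*Proof.* Apart from a possible final record, split the stream into $O(\log n)$ phases. Each phase deletes $m'\le N/2$ of the $N$ records present at its start.

Within a phase, give the records independent rate-one exponential lifetimes, and run until time $U'=4m'/N\le2$. The number of deletions is binomial with mean at least $m'$, so it is at least $m'$ with probability at least $1/2$. It is independent of the deletion order. Up to a factor of two, it suffices to analyze this continuous process.

The counters now evolve independently. If counter $j$ starts with $N_j$ records, then $Z_j(t)$ is a shifted sum of independent Bernoulli variables, with variance $\Theta(N_jt)$. By the standard anticoncentration bound for such sums, every value has probability $O((1+N_jt)^{-1/2})$.

*Changes.* Deleting a record changes the sign only if the other records sum to $0$ or $-1$. The expected rate of sign changes is thus $O(\sqrt{N_j/t})$. Its integral up to $U'$ is $O(\sqrt{m'})$.

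*Distinct patterns.* Put $\gamma=b^{-4}$. We claim that a given sign changes during $[t,(1+\gamma)t]$ with probability $O(\gamma^{1/4})$.

If $N_jt\le\gamma^{-1/2}$, the counter loses a record in this interval with probability at most $\gamma^{1/2}$. Otherwise, put $z=\gamma^{1/3}\sqrt{N_jt}$. Anticoncentration gives $\Pr[|Z_j(t)|\le z]=O(\gamma^{1/4})$. The process $e^{t'-t}Z_j(t')$ is a martingale whose increment over the interval has variance $O(\gamma N_jt)$. By Doob's inequality, it moves by $z$ or more with probability $O(\gamma^{1/3})$. This proves the claim.

By independence, the expected number of patterns in the interval is at most $(1+O(1/b))^b=O(1)$. We can cover $[1/n,2]$ by $O(b^4\log n)$ such intervals. Before time $1/n$, at most one deletion is expected. ∎

**Proof (Upper bounds).** Maintain the counters, the numbers of zeros and ones at each key position, and the number of positions that are empty or inconsistent. Once the key is defined, deletions can only leave it unchanged or destroy it permanently.

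For (b), also store the current table of predictions. Rewrite it in time $O(n)$ whenever the pattern changes or the key appears or disappears. The memory is a deterministic function of the dataset, so deletion is exact.

For (a), keep all computed tables in a trie indexed by pattern, with a pointer to the current one. In both cases, Lemma A.3 gives the runtime. ∎

**Proof (Lower bound).** Choose $c$ so that $cn/\log^2n\le L/w-2$. Take $K$ and $\varphi$ from Lemma A.1, and let $D_0$ be a full dataset with key $K$.

Set $J=\lfloor\sqrt m/(100b)\rfloor\ge2$. Draw independent uniform patterns $u^0,\dots,u^{J-1}$, and steer with $Y_i=\bigcup_j C_j^{-u^i_j}$. Condition on $\sigma$, and let $M_i$ be the memory at checkpoint $i$.

Since $U\le1/2$, given the patterns we have at that checkpoint
$$\mathbf E[u^i_jZ_j]=re^{-s}(1-e^{-\Delta})\ge r\Delta/4,\qquad \operatorname{Var}Z_j\le4rU .$$
By Chebyshev's inequality, the pattern differs from $u^i$ with probability at most
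$$64bJ^2/(rU)\le512b^2J^2/m<0.06 .$$
Each key record is absent with probability less than $1/2$, so the key is lost with probability at most $1/n$. Therefore $\varphi_{1,u^i}(M_i)=1$ with probability at least $0.9$.

By exactness, the law of $M_i$ given all the patterns depends only on $u^i$. In particular, $M_i$ is independent of $u^{i+1}$, with indices taken modulo $J$. Property 2 gives
$$\Pr[\varphi_{1,u^{i+1}}(M_i)>0]\le2^{2w-b}=o(1).$$
By Property 3, $\operatorname{dist}(M_i,M_{i+1})=\Omega(n/w)$ with probability at least $0.8$.

There are $J-1$ consecutive pairs of checkpoints. Lemma A.2 now yields $4W=\Omega(Jn/w)=\Omega(n\sqrt m/w^2)$. ∎

### A.4 Proof of Theorem 4.2

For uniform $v$, the variables $\langle h,v\rangle$ are uniform and pairwise independent as $h$ varies. The vectors $\chi_{h,j}$ therefore have mean zero, are mutually orthogonal, and have $k$ nonzero entries each. For fixed $h$, their supports partition $\mathbb F_q^\kappa$.

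**Proof (Upper bound).** Maintain the block counts and the number of counts that are not multiples of $k$. Use levels $\ell=0,\dots,\ell^*$ with periods $P_\ell=2^\ell k/4$, ending at $P_{\ell^*}=k^2$. An operation counter starts at a uniformly random offset modulo $k^2$. Level $\ell$ is rebuilt at training and whenever $P_\ell$ divides this counter. Higher levels are rebuilt first.

At a top-level rebuild, read the reserved records and store the nearest codeword and its key $K$. Absent records count as mismatches. Maintain the number of mismatches until the next rebuild. By the distance of the code, no other codeword can appear in that period.

At a rebuild of level $\ell$, save the count vector as $c^\ell$. At level $0$, save instead the unique clean vector within $\ell_1$ distance $P_0$, if there is one. Put $\eta=\theta/(\ell^*+1)$ and
$$E_\ell=\{(g,u):u_jS_{g,j}(c^\ell)\ge\theta-\ell\eta\text{ for all }j\},\qquad E_{\ell^*+1}=\emptyset .$$
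Each $E_\ell$ contains at most one pair per group. Level $\ell$ stores $E_\ell$ in an array indexed by group. It also stores $F(K,g,u)$ for every $(g,u)\in E_\ell\setminus E_{\ell+1}$.

*Correctness.* The maintained counts tell us whether the key is defined. If it is, then it equals $K$ and the current count vector equals $c^0$. Hence $E_0$ lists exactly the current patterns. Each of its pairs lies in some $E_\ell\setminus E_{\ell+1}$, so inference finds the required bit by scanning the levels.

*Runtime.* For $\ell<\ell^*$ we have $\|c^\ell-c^{\ell+1}\|_1\le3P_\ell$. The corresponding vectors $y$ are at squared Euclidean distance at most $6\pi P_\ell/k$. By Bessel's inequality,
$$\sum_{g,j}\big(S_{g,j}(c^\ell)-S_{g,j}(c^{\ell+1})\big)^2\le6\pi P_\ell .$$
Thus $|E_\ell\setminus E_{\ell+1}|\le6\pi P_\ell/\eta^2=\tilde O(P_\ell/k)$. Each table has $k$ bits, and the counts, key and arrays occupy $\tilde O(k)$ cells. A rebuild therefore costs $\tilde O(P_\ell)$. This also holds at the top level, since $Gk=\tilde O(k^2)$. A given operation triggers level $\ell$ with probability $1/P_\ell$. ∎

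For the lower bound we need a standard Poincaré inequality, which we prove for completeness.

**Lemma A.4.** *Let $k$ be even. Let $S\in\mathbb Z^b$ have independent coordinates, each a sum of $k$ independent uniform signs. Obtain $S'$ by flipping one of the $bk$ signs, chosen uniformly, and let $\tilde S$ be an independent copy of $S$. For every map $\Psi$ into a normed space,*
$$\mathbf E\|\Psi(S)-\Psi(\tilde S)\|\le2b\sqrt k\;\mathbf E\|\Psi(S)-\Psi(S')\| .$$

*Proof.* First take $b=1$, and let $Z$ count the plus signs. The flip crosses the edge $\{z,z+1\}$ with probability $\pi_z=\Pr[\operatorname{Bin}(k-1,1/2)=z]$. Summing the contributions of the $k$ signs gives
$$\mathbf E[(Z-k/2)\mathbf 1\{Z>z\}]=k\pi_z/4 .$$
For $z\ge k/2$, we have $\mathbf E[Z-k/2\mid Z>z]\ge\mathbf E|Z-k/2|\ge\sqrt k/4$, so $\Pr[Z>z]\le\sqrt k\,\pi_z$. By symmetry, $\Pr[Z\le z]\le\sqrt k\,\pi_z$ for $z<k/2$.

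The edge therefore separates two independent copies of $Z$ with probability at most $2\sqrt k\,\pi_z$. The triangle inequality along the line proves the case $b=1$. For general $b$, replace the coordinates one at a time. ∎

**Proof (Lower bound).** Take $K$ and $\varphi$ from Lemma A.1, and let $T$ be the deletion time.

*Step 1: one batch of deletions.* Give each block an independent uniform height in $\{0,\dots,\Lambda-1\}$, and call the vector of heights $z$. Let $D(z)$ contain the codeword for $K$ and the first $kz_{i,v}$ records of each block, with bit $0$. Its counts are clean, and $y$ is a uniform sign vector. Write $\mu_z$ for the law of $A(D(z))$.

Choose $e_1,\dots,e_B\in\mathbb F_q^\kappa$ independently and uniformly. Obtain $z'$ by decreasing the height of each block $(i,e_i)$ by one, modulo $\Lambda$. This flips the signs of those blocks. Both $(z,e)$ and $(z',e)$ are uniformly distributed. Some height wraps around with probability at most $B/\Lambda=o(1)$.

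If none wraps around, draw $M\sim\mu_z$ and perform the $Bk$ deletions leading to $D(z')$. Call the result $M'$, and let $\nu$ be its law given $(z,e)$. *Accept* with probability $\min\{1,\mu_{z'}(M')/\nu(M')\}$. By overlap, acceptance has probability at least $\delta$.

Let $\mathcal E$ be the event that no height wraps around, we accept, and $\operatorname{dist}(M,M')\le4BkT/\delta$. Markov's inequality gives $\Pr[\mathcal E]\ge\delta/2$.

Let $P$ be the reference law under which $z$ is uniform, $M\sim\mu_z$, and $e$ is uniform and independent of both. Restricted to $\mathcal E$, the law of $(z,M,e)$ has a density $\xi\in[0,1]$ with respect to $P$. By the acceptance rule, the restricted law of $(z',M',e)$ also has a density $\xi'\in[0,1]$ with respect to $P$. Define the vectors
$$\Psi^0_g(s)=\mathbf E_P[\xi\,\varphi_g(M)\mid S_g=s],\qquad \Psi^1_g(s)=\mathbf E_P[\xi'\varphi_g(M)\mid S_g=s],$$
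and put $\Psi_g=\Psi_g^0+\Psi_g^1$.

*Step 2: the density says little about a typical group's move.* Fix $(z,M)$. In this step, expectations and $L^p$ norms are over uniform $e$. Put $\bar\xi=\mathbf E\xi$ and $\zeta_i(v)=\mathbf E[\xi\mid e_i=v]-\bar\xi$. Independence of the $e_i$ gives
$$\sum_i\|\zeta_i\|_2^2\le\operatorname{Var}\xi\le1 .$$

The *move* $\omega_g$ of group $g=(i,h)$ is the pair $(j,\sigma)$ for which $\chi_{h,j}(e_i)\,y_{i,e_i}=\sigma\in\{\pm1\}$. It changes counter $j$ by $-2\sigma$. As a function of $e_i$, the indicator of this move is $(|\chi_{h,j}|+\sigma y_i\chi_{h,j})/2$, where $y_i(v)=y_{i,v}$.

Let $\Pi_h$ be the orthogonal projection onto the mean-zero functions of $\langle h,v\rangle$. Since $\zeta_i$ and $\chi_{h,j}$ have mean zero,
$$\operatorname{err}_g:=\sum_\omega\big|\mathbf E[\zeta_i\mathbf 1\{\omega_g=\omega\}]\big|\le\|\Pi_h\zeta_i\|_1+\|\Pi_h(y_i\zeta_i)\|_1 .$$
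The projections have orthogonal ranges, and $|y_i|=1$. Bessel's inequality gives $\sum_g\operatorname{err}_g^2\le4$. The average of $\operatorname{err}_g$ over the groups is thus at most $2/\sqrt G$. The same holds for the quantities $\operatorname{err}'_g$ defined from $\xi'$.

*Step 3: $\Psi_g$ changes little in one move.* Let $S,S'$ be the counters of group $g$ at $z$ and $z'$. Their joint law is the one in Lemma A.4, and it is symmetric. We have
$$\mathbf E_P[\xi\,\mathbf 1\{\omega_g=\omega\}\mid z,M]=\bar\xi\,\Pr[\omega_g=\omega\mid z]+\mathbf E[\zeta_i\mathbf 1\{\omega_g=\omega\}].$$
The probability of move $(j,\sigma)$ given $z$ is $(k+\sigma S_j)/(2bk)$, which depends only on $S$. Multiplying by $\varphi_g(M)\mathbf 1\{S=s\}$ and averaging gives
$$\sum_{s,s'}\Big\|\mathbf E\big[\mathbf 1_{\mathcal E}\,\varphi_g(M)\,\mathbf 1\{S=s,S'=s'\}\big]-\Pr[S=s,S'=s']\,\Psi_g^0(s)\Big\|_\infty\le\mathbf E_P\operatorname{err}_g .$$
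The same bound holds with $\varphi_g(M')$, $\Psi^1_g(s')$ and $\operatorname{err}_g'$. Subtracting,
$$\mathbf E\|\Psi^0_g(S)-\Psi^1_g(S')\|_\infty\le\mathbf E_P[\operatorname{err}_g+\operatorname{err}'_g]+\mathbf E\big[\mathbf 1_{\mathcal E}\|\varphi_g(M)-\varphi_g(M')\|_\infty\big].$$
By symmetry of $(S,S')$, the quantity $\mathbf E\|\Psi_g(S)-\Psi_g(S')\|_\infty$ is at most twice the left side. Step 2, Property 3 and $G\ge Bk/2$ now give
$$\frac1G\sum_g\mathbf E\|\Psi_g(S)-\Psi_g(S')\|_\infty\le\frac8{\sqrt G}+O\!\left(\frac{w\,(T/\delta+1)}{k}\right).\tag{1}$$

*Step 4: $\Psi_g$ differs between independent points.* Let $I$ indicate that group $g$ has a pattern at $S$, and call that pattern $u$. Binomial anticoncentration gives $\Pr[I=0]\le b(\theta+1)/\sqrt k=o(1)$. When $I=1$, correctness and Property 1 give $\varphi_{g,u}(M)=1$. Hence
$$\mathbf E[I\,\Psi_{g,u}(S)]\ge\mathbf E_P[\xi I]\ge\delta/2-o(1).$$
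By symmetry, each pattern has probability at most $2^{-b}$. For an independent copy $\tilde S$, Property 2 gives
$$\mathbf E[I\,\Psi_{g,u}(\tilde S)]\le2\cdot2^{2w-b}=o(1).$$
So $\mathbf E\|\Psi_g(S)-\Psi_g(\tilde S)\|_\infty\ge\delta/4$ for every $g$.

Combining this with Lemma A.4 and (1),
$$\frac\delta4\le O\!\left(\frac b{\sqrt B}\right)+O\!\left(\frac{w^2(T/\delta+1)}{\sqrt k}\right).$$
The first term is $o(1)$ because $B=w^3$. Therefore $T=\Omega(\delta^2\sqrt k/w^2)$. ∎

### A.5 Proof of Theorem 4.3

**Proof (Upper bounds).** In each coordinate, independently choose one of $n$ equally spaced shifts of the lattice. An interval of length $z$ then contains at most $z/\epsilon+1/n$ rounding boundaries in expectation. Maintain the coordinate sums and a doubly linked list of the records in identifier order.

For (b), also store the center and the farthest record, breaking ties by identifier. Recompute them when the center changes or that record is deleted, and erase all scratch space. The memory is a function of the dataset and the shifts, so deletion is exact.

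With $N\ge2$ records present, a deletion moves each coordinate of the mean by $O(1/N)$. Recomputation therefore has probability $O(d/(\epsilon N))$ and cost $\tilde O(N)$. Each request takes expected time $\tilde O(1/\epsilon)$.

For (a), whenever a new center appears, sort the current records by distance from it and cache the list. On later requests, remove deleted records from the far end of the list for the current center. Each list costs $\tilde O(N)$ over its lifetime.

To count distinct centers, consider a phase in which the size falls from $N$ to $N/2$. Each coordinate of the mean is a martingale with increments $O(1/N)$. Divide the phase into epochs of $\max\{1,\lfloor(\epsilon N/d)^2\rfloor\}$ deletions. An epoch of length one sees at most two centers.

In a longer epoch, let $z_j$ be the range of coordinate $j$. The shifts are independent of each other and of the requests. The expected number of centers is therefore at most
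$$\mathbf E\prod_j(1+z_j/\epsilon+1/n)\le e^{d/n}\max_j\mathbf E\,e^{dz_j/\epsilon}=O(1),$$
by Hölder's inequality and the maximal Azuma inequality. There are $O(1+d^2/(\epsilon^2N))$ epochs, so the phase costs $\tilde O(N+\epsilon^{-2})=\tilde O(n)$. There are $O(\log n)$ phases. ∎

**Proof (Lower bound).** Let $V_1,V_2$ be an OV instance with $N=\lfloor n/6\rfloor$ vectors in each set, padded with zeros to dimension $d$. Build $D_0$ from the following records:

- for each $v\in V_1$, the point $x_v=2v-\mathbf 1$ and two copies of $-x_v/2$;
- for each $j\in[d]$, $r=\lfloor n/(4d)\rfloor$ copies of each of the coordinate vectors $\mathbf e_j$ and $-\mathbf e_j$.

Put $J=\lfloor U/(256d^2\epsilon\log n)\rfloor=\tilde\Theta(n^{\alpha+\beta-1})$. Split $V_2$ into batches of $J$ vectors, repeating vectors to fill the last batch. For each batch $v^0,\dots,v^{J-1}$, run a steered stream in which $Y_i$ consists of all copies of $-\mathbf e_j$ with $v^i_j=1$.

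Let $X$ be the dataset at checkpoint $i$, which occurs at a known time $s$. The expected sum of its points is $\lambda v^i$, where
$$\lambda=re^{-s}(1-e^{-\Delta})\ge r\Delta/4\ge8d\epsilon n\log n .$$
With probability $1-n^{-\omega(1)}$, Hoeffding's inequality gives three facts. Each coordinate of the sum is within $\sqrt n\log n$ of its expectation, $|X|\ge n/4$, and some $x_v$ is present. Since $\epsilon\ge n^{-1/2}$, every admissible center then satisfies
$$\big\||X|c/\lambda-v^i\big\|_1\le 2d\epsilon n\log n/\lambda\le1/4 .$$

Also $\lambda\le r\Delta$ and $\Delta=o(1)$, so $\|c\|_2=o(1)$. The points $x_v$ have norm $\sqrt d$, and all others have norm at most $\sqrt d/2$. The farthest point is thus one of the $x_v$, and
$$\rho=d+\|c\|_2^2-2\min_{x_v\in X}\langle x_v,c\rangle .$$
From $(c,\rho)$ we recover, to within $1/4$, the integer
$$\min_{x_v\in X}\big(2\langle v,v^i\rangle-\|v^i\|_1\big).$$
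This tells us whether a surviving $v$ is orthogonal to $v^i$.

By Lemma A.2, training and deletions take expected time at most $5W$ per batch. Stop a batch if they exceed $50$ times the assumed bound on $W$. Suppose an orthogonal pair exists. Its batch finishes with probability at least $0.9$, and its point $x_v$ survives with probability at least $e^{-U}=1-o(1)$. False positives have total probability $o(1)$. The reduction therefore succeeds with probability at least $2/3$.

Sampling the phase and lifetimes to $O(\log n)$ bits takes time $\tilde O(n)$ per batch, and changes these probabilities by $o(1)$. The total time is
$$\lceil N/J\rceil\cdot\tilde O(n^{\alpha+\beta-\gamma}+n)+O(Nn^{1-\gamma})=\tilde O(n^{2-\gamma}+n^{3-\alpha-\beta}).$$
Since $\alpha+\beta>1$, this is $N^{2-\Omega(1)}$, which refutes the OV hypothesis. ∎
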